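\documentclass{article}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rann}{\mathcal{R}_{\mathrm{ann}}}
\newcommand{\Rstep}{\mathcal{R}_{\mathrm{step}}}
\DeclareMathOperator{\conv}{conv}

\title{The Price of Oblivious Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a bounded convex set, accelerated methods can converge with step-sizes chosen without any knowledge of the problem. We determine how fast such oblivious methods can be when the smoothness constant $L$ is only known up to a factor $\rho$. For accelerated composite mirror descent with a predetermined annealing schedule, the optimal error after $T$ iterations is of order $LD^2\min\{1/T,(1+\log\rho)^2/T^2\}$. An optimal schedule never evaluates the objective, and its accelerated guarantee extends to stochastic gradients. If only the step-sizes are predetermined, and all averaging weights may adapt to the problem, the optimal error is of order $LD^2\min\{1/T,(1+\log\rho/\log T)^2/T^2\}$. Both rates are tight up to absolute constants for all $T$ and $\rho$. Finally, no projected method with fixed real coefficients improves on the Frank--Wolfe rate uniformly over all $L$.
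\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}
F_\star:=\min_{x\in\X}F(x),
\end{equation}
where $\X$ is a compact convex subset of a Euclidean space, of diameter at most $D$, and $F$ is convex with an $L$-Lipschitz gradient. We write $x_\star$ for a minimizer and $x_1\in\X$ for the starting point. At a query $y_t$, an oracle returns $g_t=\nabla F(y_t)+\Delta_t$, where $\E\Delta_t=0$ and $\E\|\Delta_t\|^2\le\sigma^2$ conditionally on the past. With tuned step-sizes, the optimal error is of order $LD^2/T^2+\sigma D/\sqrt T$ \cite{Lan12}.

Lezane and d'Aspremont \cite{LdA} study \emph{oblivious} step-sizes, which are fixed before the problem is seen. Their accelerated method may start with steps that are much too long, but the boundedness of $\X$ limits the damage until the steps become short enough. To approach the accelerated rate, they add a grid search, which evaluates $F$ and loses logarithmic factors. This raises a question that is already nontrivial for exact gradients: \emph{what is the best rate that oblivious step-sizes can achieve?} In particular, are the function values needed, and are the logarithms?

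\subsection{Problem settings}
We write $\Pi$ for the projection onto $\X$ and $D^F(x,y):=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Infinite step-sizes are allowed: for $\eta=\infty$, the point $\Pi(c-\eta d)$ is any minimizer of $\langle d,\cdot\rangle$ over $\X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\textbf{Annealing schedules.} Algorithm~\ref{alg:acc} is the accelerated method of \cite[Algorithm 2]{LdA} with the regularizer $\frac12\|\cdot-x_1\|^2$. Our parameters are related to theirs by
\[
\theta_t=\frac{\alpha_t}{A_t},\qquad h_t=\frac{\alpha_t^2}{A_t(\beta_t+\gamma_t)},\qquad \nu_t=\frac{\gamma_t}{\beta_t+\gamma_t},\qquad A_t=\sum_{s\le t}\alpha_s,
\]
and we include the limiting values $\theta_t=1$ and $h_t=\infty$.

\begin{algorithm}[H]
\caption{Accelerated Composite Mirror Descent, Euclidean case}
\label{alg:acc}
\begin{algorithmic}
\Require $z_1=x_1$, and a schedule $\theta_t\in(0,1]$, $h_t\in(0,\infty]$, $\nu_t\in[0,1]$
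\For{$1\le t\le T$}
\State $y_t=(1-\theta_t)x_t+\theta_tz_t$
\State $z_{t+1}=\Pi\big(\nu_tz_t+(1-\nu_t)x_1-(h_t/\theta_t)g_t\big)$
\State $x_{t+1}=(1-\theta_t)x_t+\theta_tz_{t+1}$
\EndFor
\State Output $x_{out}=x_{T+1}$
\end{algorithmic}
\end{algorithm}

Without constraints and with $\nu_t=1$, this is Nesterov's method with learning rate $h_t$ and momentum $\theta_{t+1}(1-\theta_t)/\theta_t$. We call a predetermined schedule an \emph{annealing schedule} if
\begin{equation}
\label{eq:annealing}
h_{t+1}\le h_t,\qquad \theta_{t+1}(1-\theta_t)\le\theta_t,\qquad \theta_t\ge 1/T .
\end{equation}
Thus the learning rate does not increase, the momentum is at most one, and no iteration has negligible weight. The polynomial step-sizes of \cite{LdA} satisfy \eqref{eq:annealing} for every degree and every regularization level. So do the step-sizes of \cite{Lan12}.

\textbf{Step-oblivious methods.} Our second class, defined for exact gradients, is much larger. A \emph{step-oblivious method} fixes only $\eta_1,\dots,\eta_T\in[0,\infty]$ in advance. With $v_0=x_1$ and $V_t=\conv\{v_0,\dots,v_t\}$, it computes
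\begin{equation}
\label{eq:step}
v_t=\Pi(c_t-\eta_td_t),\qquad c_t\in V_{t-1},\qquad d_t\in\conv\nabla F(V_{t-1}),
\end{equation}
and returns $x_{out}\in V_T$. The choices of $c_t$, $d_t$ and $x_{out}$ may depend on the instance in any way, and only projections are counted. This class contains Algorithm~\ref{alg:acc} with any predetermined schedule, grid searches over such schedules, dual averaging, and fully corrective Frank--Wolfe.

\textbf{Minimax errors.} Fix $L_0>0$ and $\rho\ge1$, and let $\sigma=0$. The worst-case error of a method is the supremum of $(F(x_{out})-F_\star)/(LD^2)$ over $L\in[L_0,\rho L_0]$, over $D>0$, and over all instances with these parameters, in any dimension. We denote its infimum over the two classes, with at most $T$ projections, by $\Rann(T,\rho)$ and $\Rstep(T,\rho)$.

\subsection{Related work}

\subsubsection{Adaptive step-sizes.}
Step-sizes computed from the observed data avoid the difficulty studied here. Backtracking loses only an additive $O(\log\rho)$ iterations \cite{Nes13}, and for stochastic gradients there are adaptive accelerated methods with optimal or nearly optimal rates \cite{Kavis,Kreisler,JiLan}. Our lower bounds measure what is lost by giving up this feedback. They differ from the statistical limits on adaptivity in \cite{CH}, since they hold without noise.

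\subsubsection{Grid search and annealing.}
The closest accelerated result is the grid search of \cite[Section 4]{LdA}, which covers a range polynomial in $T$. With step-sizes of degree of order $\log T$, its leading terms are $LD^2\log^3T/T^2+\sigma D\log T/\sqrt T$. For projected stochastic gradient descent, Attia and Koren \cite{AK} show that annealing reduces the cost of overestimating the step-size by a factor $\rho$ to $O(\sqrt{\log\rho})$. Their rates are not accelerated. Like them, we start the analysis at the unknown time when the steps reach the right scale.

\subsubsection{Lower bounds.}
Arjevani and Shamir \cite{AS} study oblivious methods without projections and with $L$ given. They show that ignoring the strong convexity constant rules out the accelerated linear rate. Yang et al.\ \cite{Yang} show that untuned gradient descent pays a factor exponential in $L$ on unconstrained nonconvex problems. Ma and Chen \cite{MC} build hard functions from the schedule to limit gradient descent with predetermined steps and known $L$. For methods that only minimize linear functions over $\X$, Jaggi \cite{Jaggi} and Lan \cite{Lan13} prove the bound $\Omega(LD^2/T)$ by a sparsity argument. A single well-scaled projection solves their instance, so that bound does not cover \eqref{eq:step}. We know of no earlier lower bound on the cost of not knowing $L$ for accelerated projected methods with predetermined steps.

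\subsection{Our contributions}

\subsubsection{Minimax Rates for Oblivious Step-sizes.}
Our main result determines both minimax errors.
\begin{theorem}
\label{thm:main}
For all $T\ge2$ and $\rho\ge1$,
\begin{align}
\Rann(T,\rho)&\asymp\min\Big\{\frac1T,\ \frac{(1+\log\rho)^2}{T^2}\Big\},\label{eq:main1}\\
\Rstep(T,\rho)&\asymp\min\Big\{\frac1T,\ \frac{1}{T^2}\Big(1+\frac{\log\rho}{\log T}\Big)^2\Big\}.\label{eq:main2}
\end{align}
\end{theorem}
In both classes it is therefore optimal either to divide the budget among the candidate scales of $L$, or to ignore the scale and run Frank--Wolfe. When $\rho$ is a fixed positive power of $T$, every annealing schedule loses a factor $\log^2T$. Adapting the averaging weights removes this factor, even though the step-sizes stay oblivious.

\subsubsection{Acceleration without Function Values.}
One run of Algorithm~\ref{alg:acc}, with a suitable schedule, improves both terms of the grid search bound of \cite{LdA} and never evaluates $F$; see Table~\ref{tab}. A variant that depends on $T$ alone has error $O(1/T^2)$ on every smooth problem with exact gradients, and $O(1/\sqrt T)$ with noise. In the first case the constant is $LD^2(1+|\log L|)^{2+\varepsilon}$, and no family of annealing schedules achieves $\varepsilon=0$.

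\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Averaging & Values of $F$ & Rate\\
\hline\hline
Frank--Wolfe, $\sigma=0$ & fixed & no & $LD^2/T$\\
Polynomial steps \cite{LdA} & fixed & no & $(\sigma^2+D^2)/\sqrt T$\\
Grid search \cite{LdA} & fixed & yes & $\frac{LD^2\log^3T}{T^2}+\frac{\sigma D\log T}{\sqrt T}$\\
\hline
Corollary~\ref{cor:range} & fixed & no & $\frac{LD^2\log^2T}{T^2}+\frac{\sigma D\sqrt{\log T}}{\sqrt T}$\\
Corollary~\ref{cor:grid}, $\sigma=0$ & adaptive & yes & $LD^2/T^2$\\
\hline
\end{tabular}
\caption{Leading terms for methods with oblivious step-sizes, when the unknown scale lies in a range polynomial in $T$. For $\sigma=0$, the last two rows are optimal in their classes.}
\label{tab}
\end{table}

\subsubsection{Scope of the Lower Bounds.}
For arbitrary predetermined schedules of Algorithm~\ref{alg:acc}, the minimax error lies between \eqref{eq:main2} and \eqref{eq:main1}. We do not close this gap, which is at most $O(\log^2T)$. Our lower bounds concern exact gradients, so we do not claim that the logarithmic factor in the noise term is optimal. Methods that extrapolate, such as FISTA, fall outside \eqref{eq:step}. Section~\ref{sec:fixed} proves the $1/T$ barrier for them when $L$ is unrestricted.

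\section{Preliminaries}
The choice $h_t=\infty$, $\theta_t=2/(t+1)$ is an annealing schedule. It turns Algorithm~\ref{alg:acc} into the primal averaging Frank--Wolfe method of \cite{Lan13}. Write $\phi_t=F(x_t)-F_\star$. For $\sigma=0$, convexity and smoothness give $\phi_{t+1}\le(1-\theta_t)\phi_t+L\theta_t^2D^2/2$, and hence $\phi_{T+1}\le2LD^2/(T+1)$ by induction. Therefore
\begin{equation}
\label{eq:fw}
\Rstep(T,\rho)\le\Rann(T,\rho)\le 2/(T+1).
\end{equation}

\subsection{A Useful Lemma}
Both of our upper bounds use the standard one-step inequality for accelerated methods. We keep track of the normal vectors, as in the unified mirror descent of Juditsky, Kwon and Moulines \cite{JKM}. A vector $\zeta$ is \emph{normal} at $z\in\X$ if $\langle\zeta,z-v\rangle\ge0$ for all $v\in\X$. In particular, $p-\Pi(p)$ is normal at $\Pi(p)$.

\begin{lemma}
\label{lem:step}
Let $x,z,u\in\X$, let $\zeta$ be normal at $z$, and let $\theta\in(0,1]$, $h\in(0,\infty)$ and $\mu=\theta^2/h$. Define
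\begin{gather*}
y=(1-\theta)x+\theta z,\qquad p=z+\zeta-(h/\theta)(\nabla F(y)+\Delta),\\
z^+=\Pi(p),\qquad \zeta^+=p-z^+,\qquad x^+=(1-\theta)x+\theta z^+.
\end{gather*}
Then
\begin{multline*}
F(x^+)-F(u)+\mu\Big(\tfrac12\|z^+-u\|^2+\langle\zeta^+,z^+-u\rangle\Big)\\
\le(1-\theta)(F(x)-F(u))+\mu\Big(\tfrac12\|z-u\|^2+\langle\zeta,z-u\rangle\Big)+Q,
\end{multline*}
where $Q=D^F(x^+,y)-\frac1{2h}\|x^+-y\|^2+\theta\langle\Delta,u-z^+\rangle$. If $Lh\le1/2$, then $Q\le\theta\langle\Delta,u-z\rangle+h\|\Delta\|^2$.
\end{lemma}
\begin{proof}
Let $\ell\le F$ be the tangent affine function at $y$. We have
\[
F(x^+)-D^F(x^+,y)=\ell(x^+)=(1-\theta)\ell(x)+\theta\ell(u)+\theta\langle\nabla F(y),z^+-u\rangle .
\]
Substitute $\theta\nabla F(y)=\mu(z-z^++\zeta-\zeta^+)-\theta\Delta$. The first claim then follows from
\[
2\langle z-z^+,z^+-u\rangle=\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2,
\]
from $\langle\zeta,z^+-u\rangle\le\langle\zeta,z-u\rangle$, and from $x^+-y=\theta(z^+-z)$. If $Lh\le1/2$, smoothness and Young's inequality give
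\[
Q-\theta\langle\Delta,u-z\rangle\le\langle\Delta,y-x^+\rangle-\frac1{4h}\|x^+-y\|^2\le h\|\Delta\|^2.\qedhere
\]
\end{proof}

\section{Annealing Schedules}

\subsection{Acceleration by cycles}
A grid search evaluates $F$ to find out which run succeeded. We avoid this by visiting the scales in a single run, in decreasing order of learning rate. Fix finite $\bar h_1\ge\dots\ge\bar h_K>0$ and integers $N_1,\dots,N_K\ge1$. The schedule has $K$ cycles, and cycle $k$ consists of $2N_k$ iterations with
\begin{equation}
\label{eq:cycle}
\nu_t=1,\qquad h_t=\bar h_k,\qquad\theta_t=\frac2{i+1}\quad\text{for } i=1,2,\dots,N_k,N_k,\dots,2,1 .
\end{equation}
This is an annealing schedule. The momentum condition is clear when $\theta_{t+1}\le\theta_t$, and otherwise it reads $\frac2i\cdot\frac{i-1}{i+1}\le\frac2{i+1}$.

The first half of a cycle is the usual accelerated method. The second half brings $z_t$ and $x_t$ back together, so that the next cycle keeps the progress made. Time-reversed weights appear, for another purpose, in the work of Kim and Fessler \cite{KF}. Using the current iterate as the comparison point is a device from last-iterate and phased analyses of stochastic gradient descent \cite{SZ,FKT}.

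\begin{theorem}
\label{thm:upper}
Run Algorithm~\ref{alg:acc} with the schedule \eqref{eq:cycle}. For every $k$ such that $L\bar h_k\le1/2$,
\[
\E F(x_{out})-F_\star\le\frac{4D^2}{\bar h_kN_k^2}+2\sigma^2\sum_{j\ge k}N_j\bar h_j .
\]
\end{theorem}
\begin{proof}
Write $h=\bar h_k$, $N=N_k$ and $\mu_t=\theta_t^2/h_t$. We apply Lemma~\ref{lem:step} with $\zeta=0$ and drop the nonnegative term in $\zeta^+$. From cycle $k$ onwards, $\E Q\le h_t\sigma^2$ whenever $u$ is determined by the past.

In the first half of cycle $k$, take $u=x_\star$ and divide by $\mu_t$. At the iteration with index $i$, this gives
\[
\E\Big[\frac{h(i+1)^2}4\phi_{t+1}+\frac12\|z_{t+1}-x_\star\|^2\Big]
\le\E\Big[\frac{h(i^2-1)}4\phi_t+\frac12\|z_t-x_\star\|^2\Big]+\frac{h^2(i+1)^2\sigma^2}4 .
\]
The coefficient of $\phi_t$ vanishes for $i=1$, so the earlier cycles enter only through $\|z_t-x_\star\|\le D$. Let $s$ be the first iteration of the second half. Summing over $i\le N$ yields $\E\phi_s\le2D^2/(hN^2)+Nh\sigma^2$. Now define the energy
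\[
W_t=\phi_t+\frac{\mu_t}2\|z_t-x_t\|^2,
\]
with $\mu_t=0$ after the last iteration. Since $\mu_s\le4/(hN^2)$,
\begin{equation}
\label{eq:energy}
\E W_s\le\frac{4D^2}{hN^2}+Nh\sigma^2 .
\end{equation}

For $t\ge s$, take $u=x_t$ to get
\[
\E\Big[\phi_{t+1}+\frac{\mu_t}2\|z_{t+1}-x_t\|^2\Big]\le\E W_t+h_t\sigma^2 .
\]
We have $z_{t+1}-x_{t+1}=(1-\theta_t)(z_{t+1}-x_t)$. We also have $\mu_{t+1}(1-\theta_t)^2\le\mu_t$: inside a cycle this is the momentum condition, and at the end of a cycle $\theta_t=1$. Hence $\E W_{t+1}\le\E W_t+h_t\sigma^2$. Adding these inequalities to \eqref{eq:energy} proves the claim.
\end{proof}

\begin{corollary}
\label{cor:range}
Suppose that $K:=1+\lceil\log_4\rho\rceil\le T/2$. Take $N_k=N:=\lfloor T/(2K)\rfloor$ and $\bar h_k=4^{1-k}/(2L_0)$. If $\Lambda:=\max\{L,\sigma N^{3/2}/D\}$ belongs to $[L_0,\rho L_0]$, then
\[
\E F(x_{out})-F_\star\le\frac{32LD^2}{N^2}+\frac{34\sigma D}{\sqrt N}\lesssim\frac{LD^2K^2}{T^2}+\sigma D\sqrt{\frac KT}.
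\]
\end{corollary}
\begin{proof}
Choose $k$ with $\Lambda\le1/(2\bar h_k)<4\Lambda$. The two terms in Theorem~\ref{thm:upper} are at most $32\Lambda D^2/N^2$ and $4\sigma^2N/(3\Lambda)$. The claim follows from the definition of $\Lambda$.
\end{proof}

Together with \eqref{eq:fw}, this proves the upper bound in \eqref{eq:main1}. Cycles of unequal length remove the need for a range.

\begin{corollary}
\label{cor:norange}
Let $\varepsilon>0$ and $\omega(s)=(1+|\log s|)^{2+\varepsilon}$. There is an annealing schedule with at most $T$ iterations, depending only on $T$ and $\varepsilon$, such that
\[
\E F(x_{out})-F_\star\le C_\varepsilon\Big(\omega(L)\frac{LD^2}{T^2}+\omega(\sigma/D)\frac{\sigma D}{\sqrt T}\Big)
\]
whenever $T^2\ge C_\varepsilon\max\{\omega(L),\omega(\sigma/D)\}$. The terms involving $\sigma$ are omitted if $\sigma=0$.
\end{corollary}
\begin{proof}
Let $p_k\propto(1+|k|)^{-1-\varepsilon/2}$ be a probability distribution on $\mathbb Z$, and let $m=\lceil\frac32\log_4T\rceil$. Set $\bar h_k=4^{-k}/2$ and $N_k=\lfloor T(p_k+p_{k-m})/4\rfloor$, and run the nonempty cycles in increasing order of $k$. Their total length is at most $T$.

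Let $i=\lceil\log_4L\rceil$ and $j=\lceil\log_4(\sigma/D)\rceil$. Apply Theorem~\ref{thm:upper} with $k=\max\{i,m+j\}$, or with $k=i$ if $\sigma=0$. The noise term is at most $\sigma^2T\bar h_k\le\sigma D/\sqrt T$. If $k=i$, the condition on $T$ gives $N_k\ge Tp_i/8$, and the first term is $\lesssim LD^2/(Tp_i)^2$. Otherwise $N_k\ge Tp_j/8$, and the first term is $\lesssim\sigma D/(p_j^2\sqrt T)$.
\end{proof}

\subsection{A matching lower bound}
We now show that only iterations with a learning rate near $1/L$ contribute to acceleration. Their effective number is
\[
S(L)=\sum_{t\,:\,Lh_t<16}\sqrt{Lh_t}.
\]

\begin{theorem}
\label{thm:lower-ann}
For every annealing schedule of length $T$ and every $L>0$, there is an instance with smoothness $L$ and $\sigma=0$ on which
\[
F(x_{out})-F_\star\gtrsim\frac{LD^2}{T+S(L)^2}.
\]
\end{theorem}
For example, Nesterov's method with a constant learning rate $h\ge16/L$ is no faster than Frank--Wolfe in the worst case. The hard instance has two parts. The first sends every long step to a new, useless vertex. The second is a thresholded version of Nesterov's chain function \cite{Nes04}, along which short steps move slowly.

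\begin{proof}
Let $\lambda=L/4$, $n=3\lceil S(L)+4\sqrt T\rceil$ and $\delta=n^{-3/2}$. Define
\[
\X=\big\{(u,w)\in\R_+^{T+1}\times\R_+^n:\ \|u\|_1+\sqrt n\,\|w\|_\infty\le1\big\},\qquad x_1=(e_1,0).
\]
This set lies in the nonnegative part of the unit ball, so we may take $D=\sqrt2$. Put $\theta_0=1$ and $a_t=(1-\theta_t)\theta_{t-1}$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(s)=\min\{(s-\delta)_+,\delta\}$. We take $F(u,w)=\lambda\chi(u)+\lambda\Psi(w)$, where
\[
\chi(u)=\frac12\sum_{t=1}^T(u_t-u_{t+1}-a_t)_+^2,\qquad
\Psi(w)=-\delta w_1+\sum_{k=1}^{n-1}\psi(w_k-w_{k+1}).
\]
The difference operator has norm at most $2$, so $F$ is convex and $L$-smooth.

\emph{Long steps.} Let $t_1$ be the first $t$ with $Lh_t<16$, or $T+1$ if there is none. We claim that $z_t=(e_t,0)$ for all $t\le t_1$. Assume this up to some $t<t_1$. Then $y_t=(u,0)$, with $u_t=\theta_t+a_t$, with $u_s=0$ for $s>t$, and with
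\[
u_s=\theta_{s-1}\prod_{i=s}^t(1-\theta_i)\le a_s\qquad\text{for }s<t.
\]
Only the term of index $t$ in $\chi$ is active, so $\nabla F(y_t)=\lambda(\theta_t(e_t-e_{t+1}),-\delta e_1)$.

Let $z=(e_{t+1},0)$ and $c=\nu_tz_t+(1-\nu_t)x_1$. For any $v=(u',w')\in\X$, put $\beta=1-u'_{t+1}$. Since $\delta w_1'\le\beta/n^2$ and $n^{-2}\le1/(2T)\le\theta_t/2$, we have
\[
\langle\nabla F(y_t),v-z\rangle\ge\frac{\lambda\theta_t\beta}2,\qquad
\langle c-z,v-z\rangle=\langle c,v\rangle+\beta\le2\beta .
\]
As $\lambda h_t\ge4$, it follows that $\langle c-(h_t/\theta_t)\nabla F(y_t)-z,v-z\rangle\le0$, that is, $z_{t+1}=z$. If $h_t=\infty$, the first inequality shows that $z$ is the unique linear minimizer. This proves the claim.

\emph{Short steps.} Write $v[k]$ for the coordinate $w_k$ of a point $v$, and set $\theta_{T+1}=0$ and $y_{T+1}=x_{T+1}$. For $1\le k<n$, let $t_{k+1}$ be the first $t\le T+1$ with $y_t[k]>\delta$, or $\infty$ if there is none. We always have $\partial_k\Psi\ge-\delta$, and for $k\ge2$ and $t<t_k$ we have $\partial_k\Psi(y_t)\ge0$. The set $\X$ is stable under decreasing a coordinate towards zero, so $\Pi(p)\le p_+$ coordinatewise. Since $z_t[k]=0$ for $t\le t_1$, induction gives
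\[
0\le z_t[k]\le\lambda\delta\sum_{t_k\le j<t}\frac{h_j}{\theta_j}.
\]
The point $y_t$ is a convex combination of $z_1,\dots,z_t$. For $j<t$, the total weight of $z_{j+1},\dots,z_t$ in it is
\[
1-\prod_{i=j}^t(1-\theta_i)=\sum_{i=j}^t\theta_i\prod_{l=j}^{i-1}(1-\theta_l)\le(t-j+1)\theta_j,
\]
because the summands are nonincreasing by \eqref{eq:annealing}. Write $b_t=\sqrt{Lh_t}$. We obtain $y_t[k]=0$ for $t\le t_k$, and for $t>t_k$,
\[
y_t[k]\le\lambda\delta\sum_{t_k\le j<t}(t-j+1)h_j\le\delta\,b_{t_k}^2(t-t_k)^2 .
\]
Hence the finite times form an initial segment $t_1<\dots<t_m$, they satisfy $b_{t_k}(t_{k+1}-t_k)>1$ for $k<m$, and $x_{out}[k]=0$ for $k>m$.

For $k\le m-2$, the monotonicity of $b_t$ gives
\[
\sum_{t_k\le t<t_{k+1}}b_t\ge\frac{b_{t_{k+1}}}{b_{t_k}}\ge1+\ln\frac{b_{t_{k+1}}}{b_{t_k}} .
\]
If $m\ge3$, we sum these inequalities and use $b_{t_1}<4$ and $b_{t_{m-1}}>1/T$. In all cases,
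\[
m\le S(L)+2+\ln(4T)\le S(L)+4\sqrt T\le n/3 .
\]

\emph{The gap.} We have $\chi\ge0$ and $\psi(s)\ge\max\{0,\delta s-\frac32\delta^2\}$. Apply the affine bound to the first $m$ terms of the sum in $\Psi$. Since $x_{out}[m+1]=0$, they telescope and give
\[
F(x_{out})\ge-\frac32\lambda m\delta^2\ge-\frac{\lambda}{2n^2}.
\]
The feasible point $(0,n^{-1/2}\mathbf 1)$ has value $-\lambda/n^2$. The gap is therefore at least $LD^2/(16n^2)$, and $n^2\lesssim T+S(L)^2$.
\end{proof}

\begin{corollary}
The lower bound in \eqref{eq:main1} holds. Moreover, consider one annealing schedule of length at most $T$ for each $T$. Suppose that, for each $k\in\mathbb Z$ and all large enough $T$, the error on instances with $L=4^k$ and $\sigma=0$ is at most $C_kLD^2/T^2$. Then $\sum_kC_k^{-1/2}\lesssim1$. In particular, Corollary~\ref{cor:norange} is false for $\varepsilon=0$.
\end{corollary}
\begin{proof}
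Each iteration contributes at most $4+2+1+\dots=8$ to the following sum, so for every $L_0>0$,
\begin{equation}
\label{eq:budget}
\sum_{k\in\mathbb Z}S(4^kL_0)\le8T .
\end{equation}
Thus some $L\in[L_0,\rho L_0]$ has $S(L)\le8T/(1+\lfloor\log_4\rho\rfloor)$, and Theorem~\ref{thm:lower-ann} gives the first claim. For the second, the same theorem gives $\liminf_{T\to\infty}S(4^k)/T\gtrsim C_k^{-1/2}$ for each $k$. We conclude by \eqref{eq:budget} and Fatou's lemma.
\end{proof}

\section{Grid Search with Adaptive Averaging}
We turn to step-oblivious methods. From now on $\sigma=0$.

\subsection{One step-size for many scales}
A step of length $\eta$ can imitate a shorter one if its center and direction are averaged with those of the previous step. The resulting iteration lies between mirror descent and dual averaging, in the family of \cite{JKM}. We choose the averaging weight by backtracking. The first step is too long and leaves a large normal vector, whose effect we remove with polynomial weights of high degree, as \cite{LdA} do for their burn-in.

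\begin{algorithm}[H]
\caption{Acceleration with a single step-size}
\label{alg:single}
\begin{algorithmic}
\Require Starting point $x_1$, step-size $\eta\in(0,\infty)$, integer $N\ge1$
\State $M=N/\eta$,\quad $c_1=x_1$,\quad $d_1=\nabla F(x_1)$,\quad $z_1=\Pi(c_1-\eta d_1)$
\For{$1\le t\le N$}
\State $\theta_t=8/(t+7)$,\quad $y_t=(1-\theta_t)x_t+\theta_tz_t$
\State $(\ast)$\quad $\tau_t=1/(\eta M\theta_t)$
\State $c_{t+1}=(1-\tau_t)c_t+\tau_tz_t$,\quad $d_{t+1}=(1-\tau_t)d_t+\tau_t\nabla F(y_t)$
\State $z_{t+1}=\Pi(c_{t+1}-\eta d_{t+1})$,\quad $x_{t+1}=(1-\theta_t)x_t+\theta_tz_{t+1}$
\State If $D^F(x_{t+1},y_t)>\frac M2\|x_{t+1}-y_t\|^2$, double $M$ and return to $(\ast)$
\EndFor
\State Output $x_{N+1}$; if more than $3N$ projections are needed, stop and output $x_1$
\end{algorithmic}
\end{algorithm}

Since $\eta M\ge N\ge1/\theta_t$, we have $\tau_t\le1$. So this method has the form \eqref{eq:step}, with all step-sizes equal to $\eta$.

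\begin{theorem}
\label{thm:single}
If $N\le\eta L\le N^{3/2}$, then Algorithm~\ref{alg:single} returns a point with $F(x_{out})-F_\star\lesssim LD^2/N^2$.
\end{theorem}
\begin{proof}
The estimate $M$ starts in $[L/\sqrt N,L]$ and is only doubled while $M<L$. Hence $M\le2L$ throughout, there are at most $1+\frac12\log_2N\le N$ doublings, and the budget suffices. Let $M_t$ be the value accepted at iteration $t$, and define
\begin{gather*}
\mu_t=M_t\theta_t^2,\qquad\zeta_t=c_t-\eta d_t-z_t,\\
R_t=\tfrac12\|z_t-x_\star\|^2,\qquad G_t=\langle\zeta_t,z_t-x_\star\rangle\ge0 .
\end{gather*}
The updates give
\[
c_{t+1}-\eta d_{t+1}=z_t+(1-\tau_t)\zeta_t-\frac{\nabla F(y_t)}{M_t\theta_t}.
\]
We can thus apply Lemma~\ref{lem:step} with $h=1/M_t$, $\zeta=(1-\tau_t)\zeta_t$ and $u=x_\star$. The acceptance test says that $Q\le0$, so
\begin{equation}
\label{eq:potential}
E_{t+1}:=\frac{\phi_{t+1}}{\mu_t}+R_{t+1}+G_{t+1}\le(1-\theta_t)\frac{\phi_t}{\mu_t}+R_t+(1-\tau_t)G_t .
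\end{equation}
Convexity and $F_\star\le F(z_1)$ give $\langle d_1,x_\star-z_1\rangle\le D^F(z_1,x_1)\le LD^2/2$. Hence $G_1\le D^2+\eta LD^2/2$. As $\theta_1=1$, we get $E_2\le2N^{3/2}D^2$.

For $t\ge2$, let $s=t+7$ and $\kappa_t=(1-1/s)^6$. Bernoulli's inequality and $M_{t-1}\le M_t$ give
\[
1-\theta_t\le(1-1/s)^8\le\kappa_t,\qquad (1-\theta_t)\frac{\mu_{t-1}}{\mu_t}\le\kappa_t .
\]
In particular $E_{t+1}\le E_t$. If moreover $s\ge12N^{3/4}$, then $\eta M_t\theta_t^2\le1$, so $\tau_t\ge\theta_t$ and $1-\tau_t\le\kappa_t$. In that case \eqref{eq:potential} yields
\[
E_{t+1}\le\kappa_tE_t+(1-\kappa_t)D^2/2 .
\]
The product of the $\kappa_t$ over these iterations telescopes and is at most $(12N^{3/4}/N)^6$. This bound also holds if the product is empty. Therefore
\[
E_{N+1}\le D^2/2+12^6N^{-3/2}E_2\lesssim D^2,
\]
and $\phi_{N+1}\le\mu_NE_{N+1}\lesssim LD^2/N^2$.
\end{proof}

\begin{corollary}
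\label{cor:grid}
The upper bound in \eqref{eq:main2} holds.
\end{corollary}
\begin{proof}
Let $J=1+\lceil4\log\rho/\log T\rceil$ and $N=\lfloor T/(3J)\rfloor$. If $N<\sqrt T$, then $J\gtrsim\sqrt T$ and \eqref{eq:fw} suffices. Otherwise, run Algorithm~\ref{alg:single} with $\eta=N^{(3-j)/2}/L_0$ for $j=1,\dots,J$, reserving $3N$ projections for each run, and return the best output. Theorem~\ref{thm:single} applies to run $j$ when $N^{(j-1)/2}\le L/L_0\le N^{j/2}$. These intervals cover $[1,\rho]$, because $N^{J/2}\ge T^{J/4}\ge\rho$. Finally, $1/N^2\lesssim\min\{1/T,J^2/T^2\}$.
\end{proof}

For a range polynomial in $T$, this grid has a constant number of points.

\subsection{A matching lower bound}
The next result shows that no choice of averaging lets a step-size serve more than a polynomial range of scales.

\begin{theorem}
\label{thm:lower-step}
Consider a step-oblivious method and $L>0$. Let $B$ be the number of indices $t\le T$ such that
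\begin{equation}
\label{eq:band}
(32T)^{-4}\le L\eta_t\le(32T)^4 .
\end{equation}
There is an instance with smoothness $L$, depending only on $L$, $T$ and $B$, on which
\[
F(x_{out})-F_\star\gtrsim\frac{LD^2}{T+B^2}.
\]
\end{theorem}
We start from the sparsity argument of \cite{Jaggi,Lan13} on a simplex with $n$ vertices. We reshape the simplex so that even a well-scaled projection reaches only $O(\sqrt n)$ new vertices, while the diameter stays bounded.

\begin{proof}
\emph{The instance.} Let $r=16\max\{B,\lceil\sqrt T\rceil\}\le16T$ and $n=r^2$. Split $x\in\R^n$ into $r$ consecutive blocks $x^{(1)},\dots,x^{(r)}$ of length $r$. Let $s_k$ be the sum of the entries of $x^{(k)}$, and let $q_k=s_k+\dots+s_r$. Writing $|\cdot|$ for the standard norm, we equip $\R^n$ with the Euclidean norm
\[
\|x\|^2=\sum_{k=1}^r\Big(\Big|x^{(k)}-\frac{s_k}r\mathbf 1\Big|^2+\frac{q_k^2}r\Big).
\]
Gradients and projections refer to this norm. Replacing $q_k$ by $s_k=q_k-q_{k+1}$ in the formula gives $|x|^2$, so $|x|\le2\|x\|$.

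Let $\X=\conv\{e_1,\dots,e_n\}$, with starting point $e_1$. For $x=e_i-e_j$ we have $|x|^2\le2$ and $|q_k|\le1$, so we may take $D=\sqrt3$. Define
\[
F(x)=\frac L4\sum_{j=1}^n\Big(\frac12\Big(x_j-\frac1n\Big)_+^2+\frac{j\,x_j}{n^2}\Big),
\]
where subscripts now denote coordinates. This function is convex, and it is $L$-smooth because $D^F(x,y)\le\frac L8|x-y|^2\le\frac L2\|x-y\|^2$ on $\R^n$. On $\X$, its vector of partial derivatives has standard norm at most $L/2$, so $\|\nabla F\|\le L$.

\emph{The invariant.} Let $\X_m=\conv\{e_1,\dots,e_m\}$. Set $m_0=1$, and let $m_t=m_{t-1}+2r$ if \eqref{eq:band} holds and $m_t=m_{t-1}+1$ otherwise. Then $m_T\le1+T+2rB\le n/4$. We prove by induction that
\begin{equation}
\label{eq:invariant}
\operatorname{dist}(v,\X_{m_t})\le\frac t{2nT}\qquad\text{for all }v\in V_t .
\end{equation}
The distance to a convex set is convex, so it suffices to treat $v=v_t$. Write $m=m_{t-1}$. By the induction hypothesis, the coordinates of index $j>m$ of any point of $V_{t-1}$ are at most $1/n$. Hence
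\begin{equation}
\label{eq:tail}
\langle d_t,e_j\rangle=\frac{Lj}{4n^2}\qquad\text{for all }j>m .
\end{equation}
There are three cases.

If $L\eta_t<(32T)^{-4}$, then $\|v_t-c_t\|\le\eta_t\|d_t\|\le1/(2nT)$, which gives \eqref{eq:invariant}.

If $L\eta_t>(32T)^4$, then $L\eta_t>16n^2$. Suppose that $v_t$ has a positive coordinate $j>m+1$. The direction $e_{m+1}-e_j$ is feasible at $v_t$, so optimality and \eqref{eq:tail} give
\[
4<\eta_t\langle d_t,e_j-e_{m+1}\rangle\le\langle v_t-c_t,e_{m+1}-e_j\rangle\le D^2=3,
\]
a contradiction. For $\eta_t=\infty$, the same direction strictly decreases $\langle d_t,\cdot\rangle$. So $v_t\in\X_{m+1}$.

If \eqref{eq:band} holds, let $\bar c$ be the point of $\X_m$ nearest to $c_t$, and let $\bar v=\Pi(\bar c-\eta_td_t)$. Then $\|v_t-\bar v\|\le\|c_t-\bar c\|$, so it is enough to show that $\bar v\in\X_{m+2r}$. Let $k=\lceil m/r\rceil+1$, so that all indices of block $k$ exceed $m$. Form $v'\in\X$ from $\bar v$ by taking all the mass in blocks $l>k$ and spreading it uniformly over block $k$. By \eqref{eq:tail}, $\langle d_t,v'\rangle\le\langle d_t,\bar v\rangle$. In the sum defining $\|\bar v-\bar c\|^2$, this operation leaves the terms of index $l\le k$ unchanged and sets the others to zero. But $\bar v$ is the unique minimizer of $\eta_t\langle d_t,\cdot\rangle+\frac12\|\cdot-\bar c\|^2$ over $\X$. Hence $\bar v=v'\in\X_{kr}\subseteq\X_{m+2r}$, which completes the induction.

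\emph{The gap.} By \eqref{eq:invariant}, there is $\bar x\in\X_{n/4}$ with $|x_{out}-\bar x|\le1/n$. The first $n/4$ coordinates of $\bar x-\mathbf 1/n$ sum to $3/4$. The Cauchy--Schwarz inequality and $r\ge16$ give
\[
\big|(x_{out}-\mathbf 1/n)_+\big|\ge\frac3{2r}-\frac1{r^2}\ge\frac{\sqrt2}r .
\]
Thus $F(x_{out})\ge L/(4n)$, whereas $F(\mathbf 1/n)=L(n+1)/(8n^2)\le L/(7n)$. The gap is at least $LD^2/(28n)$, and $n\lesssim T+B^2$.
\end{proof}

\begin{corollary}
The lower bound in \eqref{eq:main2} holds.
\end{corollary}
\begin{proof}
Let $J=1+\lfloor\log\rho/(9\log(32T))\rfloor$ and consider $L=L_0(32T)^{9j}$ for $0\le j<J$. These values lie in $[L_0,\rho L_0]$, and each $\eta_t$ satisfies \eqref{eq:band} for at most one of them. So one of them has $B\le T/J$. We conclude by Theorem~\ref{thm:lower-step}, since $J\asymp1+\log\rho/\log T$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

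\section{Arbitrary Fixed Coefficients}
\label{sec:fixed}
When $L$ is unrestricted, the $1/T$ barrier survives even if we drop all convexity requirements on the coefficients. A \emph{fixed-coefficient method} stores the starting point and executes a finite, predetermined list of instructions. Each instruction forms a linear combination $p$ of the stored vectors, with prescribed real coefficients, and stores either $\nabla F(p)$ or $\Pi(p)$. The output is a convex combination of the starting point and the projected points. This is the scalar version of the model of \cite{AS}, with projections added. It allows extrapolation, negative steps and queries outside $\X$.

\begin{theorem}
Consider a fixed-coefficient method with at most $T$ projections and any number of gradient calls. For every large enough $L$, there is an instance with smoothness $L$ on which
\[
F(x_{out})-F_\star\ge\frac{LD^2}{128\,T}.
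\]
\end{theorem}
\begin{proof}
Let $\X$ be the unit $\ell_1$ ball of $\R^{2T}$, with $D=2$ and starting point $0$. Let $F(x)=\frac L2\|x-b\|^2$, where $b$ has distinct entries in $[\frac1{4T},\frac1{2T}]$. Then $b\in\X$ and $F_\star=0$.

We attach a polynomial in $L$ to every vector formed by the method. The starting point and the projected points receive $0$. A linear combination receives the same combination of polynomials. If $p$ has polynomial $P$, then $\nabla F(p)$ receives $L(P(L)-1)$. These finitely many polynomials depend only on the method, and they all vanish at $0$. So for large $L$, each nonzero one satisfies $|P(L)|\,|b_i-b_j|>1$ for all $i\ne j$.

Call a coordinate \emph{unused} if it vanishes in all the points projected so far. By induction, a vector with polynomial $P$ has the entry $P(L)b_j$ at every unused coordinate $j$. The projection onto $\X$ is a soft-thresholding: $|\Pi(p)_j|=(|p_j|-\tau)_+$ for some $\tau\ge0$. If $P=0$, it uses no new coordinate. If $P\ne0$, it uses at most one, since two surviving entries would differ in absolute value by more than $1$.

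The output thus has at least $T$ zero coordinates, and $F(x_{out})\ge\frac L2\cdot\frac T{16T^2}=\frac{LD^2}{128\,T}$.
\end{proof}

\end{document}
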